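\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{example}[thm]{Example}
\newtheorem{remar}{Remark}[section]

\DeclareMathOperator{\re}{Re}
\def\RR{\mathbb R}
\def\NN{\mathbb N}
\def\ZZ{\mathbb Z}
\def\TT{\mathbb T}
\def\E{\mathbb E}
\def\al{\alpha}
\def\la{\lambda}
\def\ep{\epsilon}
\def\ga{\gamma}
\def\ii{\mathrm i}
\def\ee{\mathrm e}
\def\wh{\widehat}
\def\Ar{\mathfrak A}
\def\FAr{\mathbb A}

\begin{document}

\title{A short proof of consistent recovery of periodicities
in heavy-tailed noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karabash and Prestin constructed strongly consistent estimators for the number,
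the frequencies, and the amplitudes of finitely many complex exponentials
observed in noise of possibly infinite variance. Their proof uses theorems of
Cuzick--Lai and Kahane on random Fourier series, together with special
summation kernels. We give a short proof of their full theorem that needs
neither. One elementary maximal inequality treats all four of their noise
classes, and one chain of inclusions between superlevel sets locates and counts
the frequencies. Their kernel condition turns out to hold automatically, so
ordinary partial sums can be used.
\end{abstract}

MSC-classes: 94A12, 42A61, 62F12

\tableofcontents

\section{Introduction}

Suppose that one observes the first $m$ terms of the time series
\begin{equation} \label{e:x}
x(t) = \sum_{n=1}^{N} \al_n \ee^{-\ii \la_n t} + \ep_t , \qquad t \in \NN .
\end{equation}
The number $N \ge 0$, the distinct frequencies $\la_n \in [-\pi,\pi)$, and the
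complex amplitudes $\al_n \neq 0$ are unknown, and so are the laws of the
independent complex random variables $\ep_t$. The task is to find
\emph{strongly consistent} estimators, that is, functions of the observations
that converge almost surely (a.s.) to $N$, $\ee^{\ii\la_n}$, and $\al_n$ as
$m \to \infty$.

Karabash and Prestin \cite[Theorem 4.2]{KP} showed that a two-threshold
procedure does this under moment assumptions only slightly stronger than
integrability. The purpose of this note is to prove their theorem more simply,
for the same estimators and for all their admissible parameters. The proof is
self-contained. Its tools are summation by parts, Jensen's inequality, and the
first Borel--Cantelli lemma.

\textbf{Notation}. We identify the unit circle with $\TT = \RR/2\pi\ZZ$. For an
angle $\theta$, the symbol $|\theta| \in [0,\pi]$ means its distance to
$2\pi\ZZ$. The supremum norm on $\TT$ is $\|\cdot\|_\infty$. We write
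$X \lesssim Y$ if $X \le cY$ with an absolute constant $c$. Statements of
\cite{KP} are numbered as in the arXiv version.

\section{Main results and employed techniques}

Kavalieris and Hannan \cite{KH} estimated $N$ consistently under a fourth moment
assumption. The theorem of \cite{KP} covers the following noise classes, where
$T_k := 2^{2^k}$ and $I_k := \{ t \in \NN : T_k < t \le T_{k+1} \}$:
\begin{itemize}
\item[(N1)] the $\ep_t$ are i.i.d., centered, and
$\E \bigl( |\ep_1| \ln (|\ep_1|+\ee) \bigr) < \infty$;
\item[(N2)] the $\ep_t$ are i.i.d., symmetric, and
$\E \bigl( |\ep_1| \ln\ln (|\ep_1|+\ee) \bigr) < \infty$;
\item[(N3)] the $\ep_t$ are independent, centered, and
$\E|\ep_t|^2 = O(t^\nu)$ for some $\nu<1$;
\item[(N4)] the $\ep_t$ are independent, centered, and
$\sum_{k \ge 1} \tau_k < \infty$, where
\[
\tau_k := \Bigl( 2^k \sum_{t \in I_k} t^{-2}\, \E|\ep_t|^2 \Bigr)^{1/2} .
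\]
\end{itemize}
In \cite{KP}, symmetry is also required in (N3) and (N4). We do not need it
there.

The original argument, which is the only one we know of, has two parts. First,
the series $\sum \ep_t \ee^{\ii t\theta}/t$ a.s.\ converges uniformly. This is
quoted from Cuzick and Lai \cite{CL} for (N1) and (N2), and from Kahane
\cite[Section 7.2]{K} for (N4); see also Talagrand \cite{T}. Second,
deterministic arguments localize the frequencies, remove spurious arcs, and
recover the amplitudes. The last two steps assume an ``almost decreasing''
kernel, and truncated Poisson summation is analysed in order to supply one.

We keep this division. The estimators, and the idea of comparing the kernel with
a monotone function, belong to \cite{KP}. The simplifications are as follows.
\begin{itemize}
\item The three quoted convergence theorems are replaced by
Lemma~\ref{l:max}, which comes from the numerical inequality \eqref{e:num}. The
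lemma applies directly to centered variables with only a first moment. No
symmetrization, random signs, recentering of truncated variables, or
L\'evy or Doob inequality is needed.
\item Every kernel is within $5$ of an explicit monotone function
(Lemma~\ref{l:ker}). This removes the kernel hypothesis and the analysis of
Poisson summation. It also replaces the use of Toeplitz regularity and of
localization for Fourier series in \cite[Lemma 3.1]{KP}.
\item Localization and counting, which are Propositions 3.4 and 4.4 of
\cite{KP}, are both read off from the chain of inclusions \eqref{e:chain}.
\end{itemize}

Several ingredients are borrowed. Lemma~\ref{l:max} is an inequality of
Salem--Zygmund type \cite{SZ}, and the blocks $I_k$ are the classical ones
\cite{K}. Its closest relative known to us is due to Cohen and Cuny
\cite[Corollary 3.2]{CC}, who treat centered variables with a moment of order
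$p>1$ by moment inequalities and symmetrization. They also observed that a crude
derivative bound can replace Bernstein's inequality. Subtracting a random
compensator in the exponent is a device from the theory of self-normalized sums
\cite{BT,D}, where the compensator is quadratic. We use $\min(|u|,u^2)$, a
function familiar from convergence tests for independent series. Bounding a
maximum by the logarithm of a sum of exponentials is standard. So is splitting a
trigonometric sum at $t = 1/|\theta|$, see \cite[Chapter V]{Z}.

\section{Uniform boundedness of the noise part}

\subsection{Main setting and temporal windows}

Fix real weights $a_{m,t}$ such that
\begin{equation} \label{e:a}
1 \ge a_{m,1} \ge \dots \ge a_{m,m} \ge 0, \qquad a_{m,t} = 0 \ \text{ for } t>m .
\end{equation}
For a sequence $u = (u_t)$, the windowed sum and its kernel are
\[
S_{u,m}(\theta) := \sum_{t=1}^m \frac{a_{m,t}}{t}\, u_t\, \ee^{\ii t\theta},
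\qquad
K_m(\theta) := \sum_{t=1}^m \frac{a_{m,t}}{t}\, \ee^{\ii t\theta} .
\]
For the signal \eqref{e:x} we abbreviate $S_{x,m}$ to $S_m$. Thus
\begin{equation} \label{e:S}
S_m(\theta) = \sum_{n=1}^N \al_n K_m(\theta-\la_n) + S_{\ep,m}(\theta) .
\end{equation}

\begin{prop} \label{p:noise}
Under each of (N1)--(N4), the event
$B := \{ \sup_m \|S_{\ep,m}\|_\infty < \infty \}$ has probability one.
\end{prop}

This is the statement that \cite{KP} derives from \cite{CL,K}. The next two
subsections prove it directly.

\subsection{A maximal inequality for integrable coefficients}

\begin{lem} \label{l:max}
Let $\xi_1,\dots,\xi_T$, $T \ge 4$, be independent centered complex random
variables, and put $P_l(\theta) := \sum_{t \le l} \xi_t \ee^{\ii t\theta}$. Then
for every $s>0$,
\[
\E \max_{l \le T} \|P_l\|_\infty \le \frac{24 \ln T}{s}
+ 8 \sum_{t \le T} \E \min \bigl( |\xi_t|, s|\xi_t|^2 \bigr) .
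\]
\end{lem}

\begin{proof}
Replacing $\xi_t$ by $s\xi_t$, we may assume $s=1$. Put
$\psi(u) := \min(|u|,u^2)$ and $V := \sum_{t \le T} \psi(|\xi_t|)$. For real $u$,
\begin{equation} \label{e:num}
\ee^{u-\psi(u)} \le 1+u+\psi(u) .
\end{equation}
Indeed, for $|u| \le 1$ we have $\ee^u \le 1+u+u^2$, and for $|u|>1$ the number
$1$ lies between the two sides.

The coefficients of $P_l$ are bounded by $\|P_l\|_\infty$, so
$\|P_l'\|_\infty \le T^2 \|P_l\|_\infty$. Hence a fixed set $\Theta$ of $7T^2$
equally spaced angles contains one at which $|P_l| \ge \frac12 \|P_l\|_\infty$.
Let $q = (l,\theta,\zeta)$ run over the $28T^3 \le T^6$ triples with $l \le T$,
$\theta \in \Theta$, $\zeta \in \{\pm 1, \pm\ii\}$. For each $q$ put
\[
Y_q := \sum_{t \le l} \bigl( u_t - \psi(u_t) \bigr), \qquad
\text{where } u_t := \re (\zeta \xi_t \ee^{\ii t\theta}) .
\]
Since $\psi(u_t) \le \psi(|\xi_t|)$, we have
\[
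\tfrac14 \max_{l \le T} \|P_l\|_\infty
\le \max_q \re \bigl( \zeta P_l(\theta) \bigr)
\le V + \max_q Y_q \le V + \ln \sum_q \ee^{Y_q} .
\]
The $u_t$ are independent and centered, so \eqref{e:num} gives
$\E \ee^{Y_q} \le \prod_{t \le l} (1+\E\psi(u_t)) \le \ee^{\E V}$. By Jensen's
inequality, the right side of the last display has expectation at most
$2\E V + 6 \ln T$.
\end{proof}

\subsection{Proof of Proposition \ref{p:noise}}

Call a random sequence $(\xi_t)$ \emph{good} if a.s.\ the partial sums of
$\sum \xi_t \ee^{\ii t\theta}$ are uniformly bounded. Summation by parts gives
\[
S_{\ep,m}(\theta) = \sum_{l=1}^m (a_{m,l}-a_{m,l+1})
\sum_{t \le l} \frac{\ep_t}{t}\, \ee^{\ii t\theta} ,
\]
so by \eqref{e:a} it suffices to show that $(\ep_t/t)$ is good.

An independent centered sequence $(\xi_t)$ is good if, for some numbers $s_k>0$,
\begin{equation} \label{e:crit}
\sum_{k \ge 1} \Bigl( \frac{2^k}{s_k}
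+ \sum_{t \in I_k} \E \min \bigl( |\xi_t|, s_k|\xi_t|^2 \bigr) \Bigr) < \infty .
\end{equation}
Indeed, let
$M_k := \max_l \| \sum_{t \in I_k,\, t \le l} \xi_t \ee^{\ii t\theta} \|_\infty$.
Apply Lemma~\ref{l:max} with $T = T_{k+1}$, $s = s_k$, and the terms
$t \le T_k$ set to zero. As $\ln T_{k+1} \lesssim 2^k$, we get
$\sum_k \E M_k < \infty$. Every partial sum is bounded by the a.s.\ finite number
$\sum_{t \le 4}|\xi_t| + \sum_k M_k$.

\emph{Classes (N3) and (N4).} Under (N3) we have
$\tau_k^2 = O(2^k T_k^{\nu-1})$, so (N4) holds. Under (N4), take
$\xi_t = \ep_t/t$ and $s_k = 2^k/(\tau_k+2^{-k})$. The $k$-th term of
\eqref{e:crit} is then at most $2\tau_k + 2^{-k}$.

\emph{Classes (N1) and (N2).} Take $s_k = 4^k$, so that $\sum_k 2^k/s_k = 1$ and
$s_k \le (\log_2 t)^2$ for $t \in I_k$. Put
\[
r := |\ep_1|+\ee, \qquad R := r \ln^2 r, \qquad
g_t := \min \Bigl( \frac rt, \frac{r^2 \ln^2 t}{t^2} \Bigr) .
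\]
Since $\ee \le r \le R \le r^3$, comparison with integrals gives
\begin{equation} \label{e:three}
\sum_{t>R} g_t \lesssim \frac{r^2 \ln^2 R}{R} \lesssim r, \qquad
\sum_{t \le R} g_t \lesssim r \ln r, \qquad
\sum_{r \le t \le R} g_t \le 1 + 2r \ln\ln r .
\end{equation}

Under (N1), let $\xi_t = \ep_t/t$. As the $\ep_t$ have a common law, the sum
\eqref{e:crit} is $\lesssim 1 + \E \sum_{t \ge 1} g_t$. This is finite by the
first two bounds in \eqref{e:three}.

Under (N2), let $\xi_t = \ep_t/t$ if $|\ep_t|+\ee \le t$, and $\xi_t = 0$
otherwise. These variables are centered by symmetry. The sum \eqref{e:crit} is
now $\lesssim 1 + \E \sum_{t \ge r} g_t$, which is finite by the first and third
bounds. So $(\xi_t)$ is good. Finally,
$\sum_t \Pr(r>t) \le \E r < \infty$. By the Borel--Cantelli lemma, a.s.\
$\xi_t = \ep_t/t$ for all large $t$, and $(\ep_t/t)$ is good too. \qed

\section{Two-threshold estimators for parameters}

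\subsection{All kernels are almost decreasing}

Put
\[
f_m(\theta) := \sum_{t :\ t|\theta| \le 1} \frac{a_{m,t}}{t} .
\]
This is a nonnegative, non-increasing function of $|\theta|$, with
$f_m(0) = K_m(0)$ and $f_m(\theta) \le 1/|\theta|$.

\begin{lem} \label{l:ker}
For any weights \eqref{e:a}, we have $\|K_m - f_m\|_\infty \le 1+\pi < 5$.
\end{lem}

\begin{proof}
Let $\theta \ne 0$. There are at most $1/|\theta|$ indices with
$t|\theta| \le 1$, and each contributes at most
$|\ee^{\ii t\theta}-1|/t \le |\theta|$ to the difference. For the other indices,
the coefficients $a_{m,t}/t$ are non-increasing and lie in $[0,|\theta|]$. Sums
of consecutive powers of $\ee^{\ii\theta}$ are bounded by
$1/\sin(|\theta|/2) \le \pi/|\theta|$. By summation by parts, these indices
contribute at most $\pi$ in total.
\end{proof}

\subsection{Strongly consistent estimators of $N$, $\ee^{\ii\la_n}$, and $\al_n$}

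Choose $J_m \in \NN$, put $d_m := 2\pi/J_m$, and call the multiples of $d_m$ in
$\TT$ \emph{grid points}. Let the real numbers $h_m$, $h'_m$, $H_m$ satisfy
\begin{gather}
h_m \to +\infty, \qquad h'_m-h_m \to +\infty, \qquad H_m/h'_m \to +\infty,
\label{e:h} \\
|K_m(\theta)| \ge H_m \quad \text{for } |\theta| \le d_m . \label{e:H}
\end{gather}

\begin{defin}[\cite{KP}]
A \emph{superlevel arc} is a closed arc with endpoints on the grid (possibly one
point, or all of $\TT$) such that $|S_m| \ge h_m$ at each of its grid points. The
union of these arcs is denoted by $\wh L_m$. A grid point is \emph{high} if
$|S_m| \ge h'_m$ there. The family $\FAr_m$ consists of the superlevel arcs that
are maximal under inclusion and contain a high point. Their number is $\wh N_m$.
\end{defin}

Two intersecting superlevel arcs unite into a superlevel arc, so distinct maximal
ones are disjoint.

\begin{thm}[Karabash--Prestin] \label{t:main}
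Assume \eqref{e:a}, \eqref{e:h}, \eqref{e:H}, and one of (N1)--(N4). Then the
following holds at every point of the almost sure event $B$.
\begin{itemize}
\item[(i)] For all large $m$, we have $\wh N_m = N$ and
$\FAr_m = \{\Ar_{m,1},\dots,\Ar_{m,N}\}$ with $\la_n \in \Ar_{m,n}$. If $N=0$,
then $\wh L_m$ is empty for all large $m$.
\item[(ii)] If $N \ge 1$, then $\Ar_{m,n} \to \{\la_n\}$ and
$\wh L_m \to \{\la_1,\dots,\la_N\}$ in the Hausdorff distance on $\TT$. In
particular, the midpoints $\wh\la_{m,n}$ of the arcs $\Ar_{m,n}$ satisfy
$\exp(\ii\wh\la_{m,n}) \to \ee^{\ii\la_n}$.
\item[(iii)] Suppose also that $K_m(d_m)/K_m(0) \to 1$. If $\theta_{m,n}$
maximizes $|S_m|$ over the grid points of $\Ar_{m,n}$, then
$S_m(\theta_{m,n})/K_m(0) \to \al_n$.
\end{itemize}
\end{thm}

The proof occupies the next subsection.

\begin{remar}
Each hypothesis above is among, or is implied by, those of
\cite[Theorem 4.2]{KP}, so that theorem is contained in this one. (An arc
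contains an $(h'_m,J_m)$-arc in the sense of \cite{KP} exactly when it contains a
high point.) The choice $h'_m = 2h_m$ also gives the localization theorem
\cite[Theorem 3.2]{KP}.
\end{remar}

\begin{example} \label{ex}
Take $a_{m,t} = 1$ for $t \le m$, and $J_m = m$. For $|\theta| \le d_m$ we have
$|K_m(\theta)-K_m(0)| \le m|\theta| < 7$, while $K_m(0) \ge \ln m$. So
\eqref{e:h}, \eqref{e:H}, and the hypothesis of (iii) hold with
$H_m = \ln m - 7$, $h_m = \sqrt{\ln m}$, and $h'_m = 2h_m$.
\end{example}

\subsection{Proof of Theorem \ref{t:main}}

Fix a point of $B$, and any $\ga \in (0,\pi)$ so small that the arcs
$U_n := \{ |\theta-\la_n| \le \ga \}$ are disjoint. Let $U$ be their union, and
put
\[
C := \sup_m \|S_{\ep,m}\|_\infty + (5+1/\ga) \sum_{n=1}^N |\al_n| .
\]
By \eqref{e:S}, Lemma~\ref{l:ker}, and the bound $f_m(\theta) \le 1/|\theta|$,
\begin{equation} \label{e:main}
|S_m(\theta) - \al_n f_m(\theta-\la_n)| \le C \ \text{ on } U_n, \qquad
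|S_m(\theta)| \le C \ \text{ outside } U .
\end{equation}
If $N=0$, there are no superlevel arcs once $h_m>C$. So let $N \ge 1$, and call
the components of $\TT \setminus U$ \emph{gaps}.

\textbf{(i), (ii)} For $|\theta| \le d_m$ we have
$H_m-5 \le f_m(\theta) \le 1/|\theta|$. As $H_m \to \infty$, this forces
$d_m \to 0$. Take $m$ so large that $d_m<\ga$, every gap contains a grid point,
and
\[
\min_n |\al_n| \, (H_m-5) \ge h'_m+C, \qquad h'_m \ge h_m+2C, \qquad h_m>C .
\]
By the monotonicity of $f_m$, the set
\[
W_n := \{ \theta \in U_n : |\al_n| f_m(\theta-\la_n) \ge h_m+C \}
\]
is an arc. The three inequalities above and \eqref{e:main} give
\begin{equation} \label{e:chain}
\{ |\theta-\la_n| \le d_m \} \ \subset\ U_n \cap \{ |S_m| \ge h'_m \}
\ \subset\ W_n \ \subset\ \{ |S_m| \ge h_m \} \ \subset\ U .
\end{equation}

By the third inclusion, the grid points of $W_n$ span a superlevel arc inside
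$W_n$. Let $\Ar_{m,n}$ be the maximal superlevel arc containing it. By the first
two inclusions, $\Ar_{m,n}$ contains $\la_n$ and all high points of $U_n$, and
there is at least one such point. No high point lies outside $U$. Hence
$\FAr_m = \{\Ar_{m,1},\dots,\Ar_{m,N}\}$.

By the last inclusion, all grid points of a superlevel arc, including its
endpoints, lie in $U$. If the arc met a gap, it would contain the whole gap, and
so a grid point outside $U$. Thus $\wh L_m \subset U$ and
$\la_n \in \Ar_{m,n} \subset U_n$. The $N$ arcs are therefore distinct, which
proves (i). Since $\Ar_{m,n}$ is the maximal arc through $\la_n$, it does not
depend on $\ga$. As $\ga$ is arbitrarily small, (ii) follows.

\textbf{(iii)} The arc $\Ar_{m,n} \subset U_n$ contains a grid point within
$d_m$ of $\la_n$. Comparing this point with $\theta_{m,n}$ and using
\eqref{e:main} at both, we get
\[
f_m(d_m) - 2C/|\al_n| \le f_m(\theta_{m,n}-\la_n) \le K_m(0) .
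\]
Here $K_m(0) \ge H_m \to \infty$, and $f_m(d_m)/K_m(0) \to 1$ by the hypothesis
and Lemma~\ref{l:ker}. Therefore $f_m(\theta_{m,n}-\la_n)/K_m(0) \to 1$, and
\eqref{e:main} yields $S_m(\theta_{m,n})/K_m(0) \to \al_n$. \qed

\section{Discussion and additional remarks}

\subsection{Relaxation of noise assumptions}

The noise enters Theorem~\ref{t:main} only through the event $B$. By
\eqref{e:crit} with $s_k = 4^k$, the theorem thus holds for every independent
centered noise such that
\[
\sum_{t \ge 1} \E \min \Bigl( \frac{|\ep_t|}{t},
\frac{|\ep_t|^2 \ln^2 t}{t^2} \Bigr) < \infty .
\]
This condition requires no symmetry, common law, or finite variance. It is a
partial answer to \cite[Problem 1]{KP}, which asks how far the assumptions can be
weakened.

\subsection{The choice of the window and of the grid}

The explicit parameters offered in \cite[Proposition 4.3]{KP} for recovering all
unknowns are a truncated Poisson window and a grid of at least $2\pi m^{3/2}$
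points. Example~\ref{ex} shows that the rectangular window and $m$ grid points
are enough. All three estimators can therefore be computed from one discrete
Fourier transform of the vector $(x(t)/t)_{t=1}^m$.

\begin{thebibliography}{99}

\bibitem{BT} B. Bercu and A. Touati, Exponential inequalities for
self-normalized martingales with applications, \emph{Ann. Appl. Probab.}
\textbf{18} (2008), 1848--1869.

\bibitem{CC} G. Cohen and C. Cuny, On random almost periodic trigonometric
polynomials and applications to ergodic theory, \emph{Ann. Probab.} \textbf{34}
(2006), 39--79.

\bibitem{CL} J. Cuzick and T. L. Lai, On random Fourier series,
\emph{Trans. Amer. Math. Soc.} \textbf{261} (1980), 53--80.

\bibitem{D} B. Delyon, Exponential inequalities for sums of weakly dependent
variables, \emph{Electron. J. Probab.} \textbf{14} (2009), 752--779.

\bibitem{K} J.-P. Kahane, \emph{Some Random Series of Functions}, 2nd ed.,
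Cambridge University Press, 1985.

\bibitem{KP} I. M. Karabash and J. Prestin, Recovery of periodicities hidden in
heavy-tailed noise, \emph{Math. Nachr.} \textbf{291} (2018); arXiv:1512.08732.

\bibitem{KH} L. Kavalieris and E. J. Hannan, Determining the number of terms in
a trigonometric regression, \emph{J. Time Ser. Anal.} \textbf{15} (1994),
613--625.

\bibitem{SZ} R. Salem and A. Zygmund, Some properties of trigonometric series
whose terms have random signs, \emph{Acta Math.} \textbf{91} (1954), 245--301.

\bibitem{T} M. Talagrand, A borderline random Fourier series,
\emph{Ann. Probab.} \textbf{23} (1995), 776--785.

\bibitem{Z} A. Zygmund, \emph{Trigonometric Series}, Vol. I, 2nd ed.,
Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
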